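# Dimension-Free Analysis of Gaussian Processes with Underestimated Length Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

When the length scales of a Gaussian process are unknown, a standard precaution is to make them too short. Existing justifications lose a factor equal to the product of the length-scale ratios, which is exponential in the dimension and infinite when an input is irrelevant. We prove a comparison that involves neither the dimension nor the ratios. For every scale mixture of Gaussian kernels and every design, shortening length scales can at most halve the information gain, and can divide the posterior variance by at most four times the new information gain plus three. For differentiable Matérn processes the variance bound is sharp up to a constant. The squared exponential is the only such kernel whose variance never decreases in two or more dimensions. These results remove the exponential factor from confidence and regret bounds for Bayesian optimisation.

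## 1 Introduction

The posterior variance of a Gaussian process (GP) directs exploration in Bayesian optimisation [12] and certifies safety in learning-based control [5]. It depends on length scales that are seldom known. Many methods therefore use length scales believed to be too short, or shorten them as data arrive [2, 5, 15, 17]. The expectation is that a rougher model is a more cautious one.

The known guarantees are much weaker than this expectation. For length-scale vectors $\theta'\le\theta$ in dimension $d$, let

$$V=\prod_{i=1}^d \theta_i/\theta_i' .$$

Bull [3] showed that passing from $\theta$ to $\theta'$ multiplies squared reproducing kernel Hilbert space (RKHS) norms by at most $V$. This factor enters the regret bounds of [2, 15, 17]. Capone et al. [5] showed that the posterior variance falls by at most the same factor. Halving twenty length scales already gives $V>10^6$. An inequality of Vybíral [13] can replace $V$ by the number of points, but that is too large to give sublinear regret.

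One might hope that no factor is needed. The analysis of Wang and de Freitas [15] uses, without proof, that the variance is monotone in each length scale for the squared exponential and Matérn kernels. More recent work treats rates for Matérn regression with mismatched length scales [11] and optimisation with likelihood-based estimates [14]. We know of no result that decides when monotonicity holds on arbitrary designs, or how badly it can fail.

We answer both questions. For the Matérn-5/2 kernel monotonicity is false, and the variance can fall by a factor arbitrarily close to $V$. Such a fall requires a very informative design, however: we show that $V$ can always be replaced by a constant times one plus the information gain, and that this order is optimal. The information gain itself is monotone up to a factor of two.

## 2 Gaussian processes with unknown length scales

We observe $y_t=f(x_t)+\epsilon_t$ on a *design* $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, in which points may repeat. The model is a centred GP with a fixed noise variance $\lambda>0$.

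### 2.1 Radial kernels

For $\theta\in(0,\infty]^d$ put $|x|_\theta^2=\sum_i x_i^2/\theta_i^2$. We call a kernel *radial* if

$$k_\theta(x,x')=\varphi(|x-x'|_\theta^2),\qquad \varphi(u)=\int e^{-su}\,\pi(ds),$$

for a probability measure $\pi$ on $[0,\infty)$. By Schoenberg's theorem, these are all the continuous normalised profiles that are positive definite in every dimension. A point mass gives the squared exponential kernel, and a gamma law gives the rational quadratic kernel. The Matérn-$\nu$ kernel corresponds to the law of $\nu/(2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$.

Let $K_\theta$ be the kernel matrix of $X$, and let $\tilde K_\theta$ be that of $(X,x)$. The posterior mean and variance at $x$ are

$$\mu_\theta(x)=a_\theta(x)^{\mathsf T}y,\qquad a_\theta(x)=(K_\theta+\lambda I)^{-1}k_\theta(X,x),$$

$$\sigma_\theta^2(x)=\min_{a\in\mathbb R^n}\left\{b^{\mathsf T}\tilde K_\theta b+\lambda|a|^2\right\},\qquad b=(-a,1). \tag{1}$$

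The minimum is attained at $a_\theta(x)$. Inequalities between length-scale vectors are meant coordinatewise.

Two observations already show that shortening can reduce the variance. Take the Matérn-5/2 kernel, observe at $(1,\pm0.3)$ with negligible noise, and predict at the origin. The variance is about $0.725$ for $\theta=(1,\infty)$ and about $0.719$ for $\theta'=(1,1)$. The shorter length scale makes the two observations less redundant.

### 2.2 An algorithm that follows from the theory

Algorithm 1 is GP-UCB [12] with an unrestricted rule for choosing length scales from a finite set $\Theta$. Its confidence width uses the information gain $\mathcal I$, defined in Section 3.1, where earlier widths use $V$.

> **Algorithm 1.** Input: a compact domain $\mathcal X$, a finite set $\Theta$, a norm bound $B$, and $\delta\in(0,1)$.
>
> For $t=1,2,\dots$
> 1. Choose $\theta_t\in\Theta$ by any rule based on the data.
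> 2. Set $J_t=\mathcal I_{\theta_t}(x_{1:t-1})$ and $\beta_t=B\sqrt{4J_t+2}+\sqrt{2J_t+2\log(|\Theta|/\delta)}$.
> 3. Query a maximiser $x_t$ of $\mu_{\theta_t}+\beta_t\sigma_{\theta_t}$ over $\mathcal X$.

A grid with $q$ values per coordinate has $\log|\Theta|=d\log q$. The guarantee requires the candidates to be no longer than the true length scales, but they may be arbitrarily shorter.

## 3 Theoretical analysis

We first recall the four notions needed to state the results.

### 3.1 Background: Information gain

The information gain of a design is

$$\mathcal I_\theta(X)=\tfrac12\log\det(I+K_\theta/\lambda)=\tfrac12\sum_{t=1}^n\log\left(1+\sigma^2_{\theta,t-1}(x_t)/\lambda\right), \tag{2}$$

where $\sigma_{\theta,t-1}$ is computed from the first $t-1$ points [12]. Since variances are at most one,

$$\sum_{t=1}^n\sigma^2_{\theta,t-1}(x_t)\le c_\lambda\,\mathcal I_\theta(X),\qquad c_\lambda=2/\log(1+1/\lambda). \tag{3}$$

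Repeating every point $m$ times has the same effect on (1) and (2) as replacing $\lambda$ by $\lambda/m$. We write $P_\theta=\mathcal N(0,K_\theta+\lambda I)$ for the law of the observations on a fixed design.

### 3.2 Background: Reproducing kernel Hilbert spaces

Let $\mathcal H_\theta$ be the RKHS of $k_\theta$, with norm $\|\cdot\|_\theta$. For $f\in\mathcal H_\theta$ and $b=(-a,1)$, the Cauchy–Schwarz inequality gives

$$|f(x)-a^{\mathsf T}f(X)|^2\le\|f\|_\theta^2\; b^{\mathsf T}\tilde K_\theta b. \tag{4}$$

In particular, $\sigma_\theta(x)\ge|g(x)|/\|g\|_\theta$ for every non-zero $g\in\mathcal H_\theta$ that vanishes on $X$.

### 3.3 Background: Regret under sub-Gaussian noise

The cumulative regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$. When bounding it, we assume that $\mathbb E[e^{u\epsilon_t}\mid\text{past},x_t]\le e^{\lambda u^2/2}$ for all real $u$.

For a fixed $\theta$, the self-normalised inequality of [1, 16] states that, with probability at least $1-\delta$ and simultaneously for all sample sizes,

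$$\epsilon^{\mathsf T}K_\theta(K_\theta+\lambda I)^{-1}\epsilon\le2\lambda\left(\mathcal I_\theta(X)+\log(1/\delta)\right). \tag{5}$$

The design may be chosen adaptively.

### 3.4 Background: Self-decomposable laws

The law $\pi$ is *self-decomposable* if, for every $c\in(0,1)$, the ratio $\varphi(u)/\varphi(cu)$ is the Laplace transform of a probability measure on $[0,\infty)$. Gamma and positive stable laws are classical examples. Inverse gamma laws are self-decomposable as well [6], so every Matérn kernel has this property.

### 3.5 Main results

Our main theorem compares two ordered length-scale vectors on an arbitrary design.

**Theorem 1.** *Let the kernel be radial and let $\theta'\le\theta$. For any design $X$ and any point $x$, write $\mathcal I'=\mathcal I_{\theta'}(X)$. Then:*

1. $\mathcal I_\theta(X)+\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le2\mathcal I'$.
2. $\sigma_\theta^2(x)\le(4\mathcal I'+3)\,\sigma_{\theta'}^2(x)$.
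3. *Every $f\in\mathcal H_\theta$ satisfies*
$$|f(x)-a_{\theta'}(x)^{\mathsf T}f(X)|\le\|f\|_\theta\sqrt{4\mathcal I'+2}\;\sigma_{\theta'}(x).$$

Part 3 does not require $f\in\mathcal H_{\theta'}$. The proof uses only that $|\cdot|^2_{\theta'}-|\cdot|^2_\theta$ is a positive semidefinite quadratic form. It therefore also covers full Mahalanobis metrics, and functions of an unknown projection of the input.

The next theorem shows that neither $V$ nor the factor in part 2 is an artefact of the analysis.

**Theorem 2.** *Let the kernel be Matérn with $\nu>1$, let $d\ge3$, and fix $\lambda>0$.*

1. *If $\theta'\le\theta$ are finite and agree in at least two coordinates, then*
$$\sup_{X,x}\ \sigma^2_\theta(x)/\sigma^2_{\theta'}(x)=V.$$
2. *Let $\theta'=(1,\dots,1)$, and let $\theta$ differ from it only in that $\theta_3=\infty$. There are $c,C>0$ such that, for all large $N$, some design $X$, point $x$ and unit-norm $g\in\mathcal H_\theta$ vanishing on $X$ satisfy*
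$$\mathcal I_{\theta'}(X)\le CN,\qquad \sigma_\theta^2(x)\ge g(x)^2\ge cN\sigma^2_{\theta'}(x).$$

The functions $g$ and $-g$ generate identical data. Hence no predictor can improve the order $\sqrt{\mathcal I'}$ in part 3 of Theorem 1.

We also determine when the variance comparison holds with no loss.

**Theorem 3.** *Let the kernel be radial, and fix $\lambda>0$.*

1. *Let $d\ge2$. Then $\sigma_\theta(x)\le\sigma_{\theta'}(x)$ for all $X$, $x$ and $\theta'\le\theta$ if and only if $\pi$ is a point mass.*
2. *If $\pi$ is self-decomposable and $\theta'=c\theta$ with $0<c<1$, then $\sigma_\theta(x)\le\sigma_{\theta'}(x)$ for all $X$ and $x$, in every dimension.*

Shrinking all Matérn length scales by a common factor is thus always conservative, while shrinking them separately need not be. By (2), monotonicity of the variance implies monotonicity of the information gain. For general radial kernels the information gain is not monotone (Lemma 2).

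These comparisons give the following regret bound.

**Corollary 1.** *Let the kernel be radial. Suppose that $\theta^L\le\theta\le\theta^U$ for all $\theta\in\Theta$ and that $\|f\|_{\theta^U}\le B$, where $\theta^U$ may have infinite entries. Put $\gamma=\mathcal I_{\theta^L}(x_{1:T})$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,*

$$R_T\le2\left(B\sqrt{8\gamma+2}+\sqrt{4\gamma+2\log(|\Theta|/\delta)}\right)\sqrt{\kappa\,c_\lambda\gamma T}.$$

*One may always take $\kappa=4\gamma+3$. One may take $\kappa=24$ if $\theta_t$ changes only when $t$ is a power of two, and $\kappa=1$ for the squared exponential kernel.*

In the last two cases this is the usual order $\gamma\sqrt T$ of GP-UCB at $\theta^L$, uniformly in $\theta^U$. The comparisons of [3, 5] would put $B\sqrt V$ in place of $B\sqrt{8\gamma+2}$ and $V$ in place of $\kappa$, with $V=\prod_i\theta_i^U/\theta_i^L$. They remain preferable when $V$ is small.

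We outline the arguments here and give the details in the appendix. For a single Gaussian kernel, shortening length scales amounts to conjugating the kernel matrix by random diagonal phases and averaging. In a mixture, each component needs phases of a different size, so no single conjugation works. We draw all the phases from one Brownian path and add the components from roughest to smoothest. Independence of the increments then makes a log-determinant telescope, which gives

$$\operatorname{tr}\left[K_\theta(K_{\theta'}+\lambda I)^{-1}\right]\le2\,\mathcal I_{\theta'}(X).$$

The pointwise bounds follow by treating $x$ as one more observation, with a suitably chosen noise variance. The coupling is a form of Rota's dilation [10], developed for Schur multipliers by Ricard [9]. The telescoping step adapts the concave martingale inequality in [4] and its noncommutative version in [7].

For Theorem 2 we place the data almost on a hyperplane. The slope across the hyperplane can then be recovered only through a finite difference that is contaminated by fine-scale fluctuations. Shortening the other length scales decorrelates these fluctuations, so they average out.

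## 4 Conclusion

Shortening length scales can make a Matérn process more confident, by as much as the product of the ratios. For every radial kernel, however, the effect is at most linear in the information gain, whatever the dimension and the ratios, and this is enough for confidence and regret bounds. We have not determined the best constant in $\mathcal I_\theta\le2\mathcal I_{\theta'}$, or whether it equals one for Matérn kernels. It is also open whether $\kappa$ can be constant when the length scales change in every round.

## A Proofs

We write $\circ$ for the entrywise product of matrices. By Schur's theorem it preserves positive semidefiniteness.

### A.1 A trace inequality

**Proposition 1.** *Let the kernel be radial and let $\theta'\le\theta$. For any design and any positive definite diagonal matrix $\Lambda$,*

$$\operatorname{tr}\left[K_\theta(K_{\theta'}+\Lambda)^{-1}\right]\le\log\det(K_{\theta'}+\Lambda)-\log\det\Lambda .$$

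*Proof.* Both sides are continuous under weak convergence of $\pi$. We may therefore assume that $\pi=\sum_{l=1}^Lp_l\delta_{s_l}$ with $s_1>\dots>s_L\ge0$.

Put $z_j=\operatorname{diag}\big((\theta')^{-2}-\theta^{-2}\big)^{1/2}x_j$, so that

$$|x_i-x_j|^2_{\theta'}=|x_i-x_j|^2_\theta+|z_i-z_j|^2.$$

Define positive semidefinite matrices

$$(A_l)_{ij}=p_le^{-s_l|x_i-x_j|_\theta^2},\qquad (C_l)_{ij}=e^{-s_l|z_i-z_j|^2/2},\qquad B_l=A_l\circ C_l .$$

Then $K_\theta=\sum_lA_l$ and $K_{\theta'}=\sum_lB_l\circ C_l$.

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and let $U_l$ be the diagonal unitary matrix with entries $e^{\mathrm i\langle W(s_l),z_j\rangle}$. Every fixed matrix $M$ satisfies

$$\mathbb E[U_lMU_l^*]=\mathbb E[U_l^*MU_l]=M\circ C_l. \tag{6}$$

Set $Y_0=\Lambda$ and $Y_l=Y_{l-1}+U_lB_lU_l^*$. These matrices increase with $l$, and (6) gives $\mathbb EY_L=K_{\theta'}+\Lambda$. Since $\Lambda$ is diagonal,

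$$U_l^*Y_lU_l=\Lambda+\sum_{j\le l}(U_l^*U_j)B_j(U_l^*U_j)^* .$$

This depends only on the increments $W(s_j)-W(s_l)$ with $s_j\ge s_l$, so it is independent of $U_l$. Using this independence and (6),

$$
\begin{aligned}
\mathbb E\operatorname{tr}[A_lY_l^{-1}]
&=\mathbb E\operatorname{tr}\left[(U_l^*A_lU_l)(U_l^*Y_lU_l)^{-1}\right]\\
&=\mathbb E\operatorname{tr}\left[B_l(U_l^*Y_lU_l)^{-1}\right]\\
&=\mathbb E\operatorname{tr}\left[(Y_l-Y_{l-1})Y_l^{-1}\right]\\
&\le\mathbb E\left[\log\det Y_l-\log\det Y_{l-1}\right].
\end{aligned}
$$

The last step is the tangent inequality at $Y_l$ for the concave function $\log\det$.

Matrix inversion is decreasing and convex on positive definite matrices, so

$$\mathbb E[Y_l^{-1}]\succeq\mathbb E[Y_L^{-1}]\succeq(K_{\theta'}+\Lambda)^{-1}.$$

Summing over $l$ gives

$$\operatorname{tr}\left[K_\theta(K_{\theta'}+\Lambda)^{-1}\right]\le\mathbb E\log\det Y_L-\log\det\Lambda .$$

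Jensen's inequality for $\log\det$ completes the proof. ∎

### A.2 Supporting lemmas

The first lemma is the argument behind Oppenheim's determinant inequality [8].

**Lemma 1.** *If $k_{\theta'}=k_\theta\,c$ for a positive semidefinite kernel $c$ with unit diagonal, then $\sigma_\theta(x)\le\sigma_{\theta'}(x)$ for all $X$ and $x$.*

*Proof.* By the Schur complement criterion, $\sigma_\theta^2(x)$ is the largest $t$ for which

$$\tilde K_\theta+\operatorname{diag}(\lambda,\dots,\lambda,-t)\succeq0.$$

Entrywise multiplication by the matrix of $c$ preserves this inequality. It turns $\tilde K_\theta$ into $\tilde K_{\theta'}$ and leaves the diagonal term unchanged. ∎

**Lemma 2.** *For $\varphi(u)=(1+e^{-u})/2$, $d=3$ and small $\lambda$, there are $\theta'\le\theta$ and a four-point design with $\mathcal I_\theta>\mathcal I_{\theta'}$.*

*Proof.* Take $\theta=(1,1,\infty)$ and $\theta'=(1,1,1)$. The first three points are $(\pm a,0,0)$ and $(0,\eta,0)$, where $e^{-a^2}=p=3/4$. The fourth is $x=(0,R,1)$. The first three terms of (2) agree for $\theta$ and $\theta'$, so it suffices to compare the variances at $x$.

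Let $G$ be the matrix $e^{-|x_i-x_j|^2}$ of the first three points. Put $g_i=e^{-|x-x_i|_\theta^2}$ and $M=\mathbf 1\mathbf 1^{\mathsf T}+G+2\lambda I$. Then $\sigma_\theta^2(x)=F(1)$ and $\sigma_{\theta'}^2(x)=F(1/e)$, where

$$F(t)=1-\tfrac12(\mathbf 1+tg)^{\mathsf T}M^{-1}(\mathbf 1+tg).$$

The vector $M^{-1}\mathbf 1$ is a positive multiple of $(G+2\lambda I)^{-1}\mathbf 1$. At $\eta=\lambda=0$, the third entry of the latter is $(1+p^4-2p)/(1-p^2)^2<0$. It stays negative for small $\eta,\lambda>0$.

As $R\to\infty$, we have $g\to0$ and $g_1,g_2=o(g_3)$. Hence, for large $R$,

$$F'(t)=-g^{\mathsf T}M^{-1}\mathbf 1-t\,g^{\mathsf T}M^{-1}g>0\quad\text{on }[0,1],$$

and so $F(1)>F(1/e)$. ∎

### A.3 Properties of nearly flat designs

In this section the kernel is Matérn with $\nu>1$, and $d\ge3$. We take $\theta'=(1,\dots,1)$ and $\theta=(1,1,\rho)$ with $\rho\in[1,\infty]^{d-2}$.

The spectral measure $S$ of $k_{\theta'}$ has $p$-dimensional marginal densities $c_p(2\nu+|\omega|^2)^{-\nu-p/2}$. Put $\alpha=\min(\nu-1,1)/2$, so that $S$ has a finite moment of order $2+2\alpha$. A process $Z$ with kernel $k_{\theta'}$ is therefore mean-square differentiable, with

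$$\|\partial_2Z(x)-\partial_2Z(x')\|_{L^2}\le C|x-x'|^\alpha. \tag{7}$$

Fix $\ell\in\mathcal H_\theta$ that equals the second coordinate on the unit ball. A smooth cut-off of that coordinate, in the variables with finite length scale, will do.

Fix an integer $q>2\nu+d$. For $0<\tau\le1$ and a finitely supported probability measure $m$ on $\mathbb R^{d-2}$, define weights $w_j$ and points $p_j$ by

$$\sum_{j\ge1}w_j\delta_{p_j}=\sum_{a=0}^q\sum_z(-1)^a\binom qa m(z)\,\delta_{\tau(a,0,z)} .$$

This is an average of $q$-th differences in the first coordinate, and $\sum_j|w_j|=2^q$. Rescaling the frequencies by $\tau$ gives

$$Q_\tau(\rho):=\tau^{-2\nu}\sum_{i,j}w_iw_jk_\theta(p_i,p_j)=\int H_\tau(\zeta)\,|\hat m(\zeta/\rho)|^2\,d\zeta, \tag{8}$$

where $\hat m$ is the characteristic function of $m$ and

$$H_\tau(\zeta)=c_{d-1}\int_{\mathbb R}\frac{|2\sin(\omega/2)|^{2q}}{(2\nu\tau^2+\omega^2+|\zeta|^2)^{\nu+(d-1)/2}}\,d\omega .$$

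As $\tau\downarrow0$, $H_\tau$ increases to $H_0$. By the choice of $q$, the function $H_0$ is positive and continuous, and

$$H_0(\zeta)\le C(1+|\zeta|)^{-2\nu-(d-2)}. \tag{9}$$

In particular, $H_0$ is bounded and integrable. We write $Q_\tau(1)$ for (8) with $\theta'$ in place of $\theta$.

**Lemma 3.** *Fix $M\ge1$ and $c_0>0$. There are $C,r_0>0$, depending only on $\nu,d,M,c_0$, with the following property. Suppose that $Q_\tau(\rho)\ge c_0$, that $\tau\le r\le r_0$, and that $\tau|z|\le r$ on the support of $m$. Put $p_0=0$.*

*Then there is a design $x_j=p_j+h_je_2$, $j\ge0$, with $|h_j|\le C\tau^\nu$, and a function $g\in\mathcal H_\theta$ vanishing on it, such that*

$$\frac{g(re_2)}{\|g\|_\theta}\ge\frac{r(1-Cr^\alpha)}{\|\ell\|_\theta+M}. \tag{10}$$

*For every noise variance $\lambda_0\le\tau^{2\nu}$, this design also satisfies*

$$\sigma_{\theta'}(re_2)\le\frac rM\left(\frac{Q_\tau(1)+\lambda_0\tau^{-2\nu}\sum_jw_j^2}{Q_\tau(\rho)}\right)^{1/2}+Cr^{1+\alpha}. \tag{11}$$

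*Proof.* Let $v=\sum_jw_jk_\theta(\cdot,p_j)$, so that $\|v\|^2_\theta=\tau^{2\nu}Q_\tau(\rho)$. For $a\in\{0,1\}$, the spectral representation and polar coordinates in $(\omega_1,\omega_2)$ give

$$\sup|\partial_2^av|\le\int|\omega_2|^a\,|2\sin(\tau\omega_1/2)|^q\,S(d\omega)\le C\int_0^\infty\min(1,\tau t)^q\,t^{a-2\nu-1}\,dt\le C\tau^{2\nu-a}.$$

Hence $u=Mv/\|v\|_\theta$ satisfies $|u|\le C\tau^\nu$ and $|\partial_2u|\le C\tau^{\nu-1}$.

By the intermediate value theorem, each equation $h_j=u(p_j+h_je_2)$ has a solution, and $|h_j|\le C\tau^\nu$. The resulting points satisfy $|x_j|\le Cr\le1$ if $r_0$ is small. Thus $g=\ell-u$ vanishes at every $x_j$. Moreover, $\|g\|_\theta\le\|\ell\|_\theta+M$ and $g(re_2)\ge r-C\tau^\nu$. Since $\tau^\nu\le r^{1+\alpha}$, this proves (10).

For (11), note that $\sum_jw_jv(p_j)=\|v\|_\theta^2$. The bound on $\partial_2u$ therefore gives

$$\sum_jw_jh_j=\sum_jw_ju(p_j)+O(\tau^{2\nu-1})=M\|v\|_\theta+O(\tau^\nu r^\alpha).$$

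Integrating $\partial_2Z$ along the relevant segments and applying (7), we obtain, with remainders measured in $L^2$,

$$\sum_jw_jZ(x_j)=\sum_jw_jZ(p_j)+M\|v\|_\theta\,\partial_2Z(0)+O(\tau^\nu r^\alpha),$$

$$Z(re_2)=Z(x_0)+r\,\partial_2Z(0)+O(r^{1+\alpha}).$$

Let $y_j=Z(x_j)+\epsilon_j$, with independent noise of variance $\lambda_0$. Predict $Z(re_2)$ by $y_0+r\sum_jw_jy_j/(M\|v\|_\theta)$. The derivative terms cancel, and the error is

$$\frac{r}{M\|v\|_\theta}\sum_jw_j\big(Z(p_j)+\epsilon_j\big)+\epsilon_0+O(r^{1+\alpha}).$$

The sum has variance $\tau^{2\nu}Q_\tau(1)+\lambda_0\sum_jw_j^2$, and $\|\epsilon_0\|_{L^2}\le\tau^\nu\le r^{1+\alpha}$. By (1), the posterior standard deviation is at most the $L^2$ error of any linear predictor. This proves (11). ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** The formula for the divergence between Gaussian laws gives

$$\mathrm{KL}(P_\theta\,\|\,P_{\theta'})=\tfrac12\operatorname{tr}\left[(K_\theta-K_{\theta'})(K_{\theta'}+\lambda I)^{-1}\right]+\mathcal I'-\mathcal I_\theta(X).$$

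By Proposition 1 with $\Lambda=\lambda I$, the first term is at most $\mathcal I'$. This proves part 1.

For the other parts, put $a=a_{\theta'}(x)$, $b=(-a,1)$ and $s^2=\sigma^2_{\theta'}(x)$. By (1), $s^2>0$. Let $\Lambda=\operatorname{diag}(\lambda,\dots,\lambda,s^2)$. The Schur complement of the last entry of $\tilde K_{\theta'}+\Lambda$ is $2s^2$, so block inversion gives

$$(\tilde K_{\theta'}+\Lambda)^{-1}\succeq\frac{bb^{\mathsf T}}{2s^2},\qquad \log\frac{\det(\tilde K_{\theta'}+\Lambda)}{\det\Lambda}=2\mathcal I'+\log2 .$$

Proposition 1, applied to the design $(X,x)$, now yields

$$b^{\mathsf T}\tilde K_\theta b\le2s^2(2\mathcal I'+\log2)\le(4\mathcal I'+2)s^2 .$$

Part 3 follows from (4). Part 2 follows by using $a$ in (1) for $\theta$, because $\lambda|a|^2\le s^2$. ∎

**Proof of Theorem 2.** *Part 1.* The upper bound is the comparison of [3, 5]. The spectral density of $k_\theta$ is

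$$c_d\Big(\prod_i\theta_i\Big)\Big(2\nu+\sum_i\theta_i^2\omega_i^2\Big)^{-\nu-d/2},$$

which is at most $V$ times that of $k_{\theta'}$. Thus $\tilde K_\theta\preceq V\tilde K_{\theta'}$. Since $V\ge1$, (1) gives $\sigma^2_\theta\le V\sigma^2_{\theta'}$.

For the lower bound, permute and rescale the coordinates to reach the setting of Section A.3, with $V=\prod_i\rho_i$. Fix $m$ and $M$, put $r=\sqrt\tau$, and take $c_0=Q_0(\rho)/2>0$. Lemma 3 applies for all small $\tau$. Repeat its design until the effective noise variance is at most $\tau^{2\nu+1}$. Letting $\tau\to0$ in (10) and (11), and using Section 3.2,

$$\sup_{X,x}\frac{\sigma_\theta^2(x)}{\sigma_{\theta'}^2(x)}\ge\left(\frac{M}{\|\ell\|_\theta+M}\right)^2\frac{Q_0(\rho)}{Q_0(1)} .$$

Let $M\to\infty$, and then let $m$ converge weakly to $\mathcal N(0,tI)$. By (8) and dominated convergence, the supremum is at least

$$\frac{\int H_0(\zeta)e^{-t|\zeta/\rho|^2}\,d\zeta}{\int H_0(\zeta)e^{-t|\zeta|^2}\,d\zeta}.$$

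Since $H_0$ is bounded, continuous and positive at zero, this tends to $\prod_i\rho_i$ as $t\to\infty$.

*Part 2.* By setting the remaining coordinates to zero, we may assume $d=3$ and $\rho=\infty$. Let $m$ be uniform on $\{1,\dots,N\}$, and put $\tau=e^{-N}$, $r=N\tau$ and $M=1$. Then $Q_\tau(\infty)\ge\int H_1=:c_0$, so Lemma 3 applies for large $N$. Repeat its design so that the effective noise variance $\lambda_0$ lies in $[\tau^{2\nu}/2,\tau^{2\nu}]$.

By (9), the $2\pi$-periodisation of $H_0$ is bounded. Parseval's identity then gives

$$Q_\tau(1)\le C\int_0^{2\pi}|\hat m|^2=2\pi C/N .$$

Also $\sum_jw_j^2\le4^q/N$ and $r^\alpha=O(N^{-1/2})$. Hence (11) gives $\sigma_{\theta'}(re_2)\le Cr/\sqrt N$, while (10) gives $g(re_2)/\|g\|_\theta\ge cr$. Normalising $g$ proves the claimed variance inequalities.

It remains to bound the information gain. Index the averaged observations other than $y_0$ by $(a,z)$. For $z>q$, replace $y_{a,z}$ by its $q$-th backward difference in $z$. This transformation is triangular with unit diagonal, so it preserves the determinant of the covariance matrix.

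Under $k_{\theta'}$, each such difference is a sum of three terms:

- The difference of $Z$ at the unperturbed points $p_j$. Its variance is $\int|2\sin(\tau\omega_3/2)|^{2q}S(d\omega)=O(\tau^{2\nu})$.
- The effect of the displacements $h_j$, which has $L^2$ norm $O(\tau^\nu)$.
- Noise, which has variance $O(\lambda_0)$.

Each difference thus has variance at most $C\lambda_0$. The other $q(q+1)+1$ observations have variance at most $2$. Hadamard's inequality gives

$$2\,\mathcal I_{\theta'}(X)\le(q+1)N\log C+\big(q(q+1)+1\big)\log(2/\lambda_0)=O(N).\qquad∎$$

**Proof of Theorem 3.** If $\pi=\delta_s$, then

$$k_{\theta'}(x,x')/k_\theta(x,x')=\exp\left(-s\left(|x-x'|^2_{\theta'}-|x-x'|_\theta^2\right)\right),$$

which is a Gaussian kernel. If $\pi$ is self-decomposable and $\theta'=c\theta$, the ratio is $\varphi(u)/\varphi(c^2u)$ at $u=|x-x'|^2_{\theta'}$, which is a radial kernel. Lemma 1 applies in both cases. This proves part 2 and the sufficiency in part 1.

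For necessity, use the first two coordinates with $\theta=(1,\infty)$ and $\theta'=(1,1)$. For $u,v>0$, observe repeatedly at $(\sqrt u,\pm\sqrt v)$ and predict at the origin. As the number of repetitions grows,

$$\sigma_\theta^2(0)\to1-\varphi(u)^2,\qquad \sigma_{\theta'}^2(0)\to1-\frac{2\varphi(u+v)^2}{1+\varphi(4v)} .$$

Monotonicity therefore requires

$$\varphi(u)^2\big(1+\varphi(4v)\big)-2\varphi(u+v)^2\ge0 .$$

The left side vanishes at $v=0$. Dividing by $v$ and letting $v\downarrow0$ gives $-\varphi'(u)/\varphi(u)\ge-\varphi'(0+)$, that is,

$$\frac{\int se^{-su}\,\pi(ds)}{\int e^{-su}\,\pi(ds)}\ge\int s\,\pi(ds).$$

The left side is finite, so $\pi$ has a finite mean. The inequality then says that $s$ and $e^{-su}$ have non-negative covariance under $\pi$. Since $e^{-su}$ is strictly decreasing in $s$, the law $\pi$ must be a point mass. By continuity, any violation at $\theta_2=\infty$ persists for large finite $\theta_2$. ∎

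**Proof of Corollary 1.** Fix $\theta\in\Theta$ and let $\Phi:\mathcal H_\theta\to\mathbb R^n$ be evaluation on the current design. With $k_x=k_\theta(\cdot,x)$ and $D=\Phi^*\Phi+\lambda I$, we have

$$a_\theta(x)^{\mathsf T}\epsilon=\langle k_x,D^{-1}\Phi^*\epsilon\rangle,\qquad \sigma_\theta^2(x)=\lambda\langle k_x,D^{-1}k_x\rangle .$$

Also $\langle\Phi^*\epsilon,D^{-1}\Phi^*\epsilon\rangle$ equals the left side of (5). Apply the Cauchy–Schwarz inequality and a union bound over $\Theta$. With probability at least $1-\delta$,

$$|a_\theta(x)^{\mathsf T}\epsilon|\le\sigma_\theta(x)\sqrt{2\mathcal I_\theta(X)+2\log(|\Theta|/\delta)}$$

for all rounds, all $x$ and all $\theta\in\Theta$.

On this event, part 3 of Theorem 1 for the pair $\theta_t\le\theta^U$ gives $|f-\mu_{\theta_t}|\le\beta_t\sigma_{\theta_t}$ in every round. Write $s_t=\sigma_{\theta_t,t-1}(x_t)$. The choice of $x_t$ implies $\max_{\mathcal X}f-f(x_t)\le2\beta_ts_t$. Part 1 of Theorem 1 gives $J_t\le2\gamma$, which bounds $\beta_t$ by the bracket in the statement.

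It remains to show that $\sum_{t\le T}s_t\le\sqrt{\kappa c_\lambda\gamma T}$. Part 2 of Theorem 1 gives

$$s_t^2\le(4\gamma+3)\,\sigma^2_{\theta^L,t-1}(x_t).$$

For the squared exponential kernel, Theorem 3 gives the same inequality with factor one. In both cases (3) and the Cauchy–Schwarz inequality prove the claim.

Finally, suppose that $\theta_t$ is constant on each block $2^j\le t<2^{j+1}$. By (3) and part 1 of Theorem 1, the sum of $s_t^2$ over the rounds $t\le T$ of any one block is at most $2c_\lambda\gamma$. Therefore

$$\sum_{t\le T}s_t\le\sum_{j:\,2^j\le T}\sqrt{2^{j+1}c_\lambda\gamma}\le\frac{\sqrt{2c_\lambda\gamma T}}{1-2^{-1/2}}\le\sqrt{24\,c_\lambda\gamma T}.\qquad∎$$
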